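# The Smoothed Complexity of Convex-Concave Minimax Optimization: An Optimal Superlinear Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex-concave minimax problems with an $\ell$-Lipschitz gradient on a compact convex domain of dimension $d$ and diameter $D$, after a Gaussian linear term of standard deviation $\sigma\le \ell D$ is added to the objective. For every fixed $\eta>0$, we give a randomized method that locates the saddle point of the perturbed problem within distance $\epsilon D$, with probability $1-\delta$, using
$$(2+\eta)\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}+\mathrm{poly}\Big(d,\frac{\ell D}{\sigma},\frac1\delta\Big)$$
exact gradient evaluations. This superlinear rate needs no strong convexity, second derivatives or regularity of the constraints. For $\sigma\le\ell D/20$, no randomized algorithm can improve the constant 2. We also determine the dependence on the noise at polynomially small accuracy, up to logarithms and in the worst case over domains of Gaussian width $w$. It is $\ell w/\sigma$ for convex-concave problems. For $\mu$-strongly-convex-concave problems with dual width $w$, $2\mu\le\ell$ and $\sigma\le\mu w$, it is $\ell\sqrt{w/(\mu\sigma)}$. Catalyst schemes attain both bounds.

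## 1 Introduction

We consider the minimax problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),\tag{1}$$
which includes zero-sum games, distributionally robust learning and constrained convex minimization. When $f$ is smooth and strongly-convex-strongly-concave (SC-SC), the extra-gradient method (EG) converges linearly [24]. The Catalyst framework of Yang, Zhang, Kiyavash and He [26] applies such methods to strongly-convex-concave (SC-C) problems, but the resulting rate is sublinear. In the worst case and in high dimension, this loss cannot be avoided for SC-C or for convex-concave (C-C) problems [14].

Smoothed analysis [20] tests whether a worst-case barrier survives a small random perturbation of the input. The simplest perturbation that preserves both convexity and smoothness is a *tilt*:
$$f_v(x,y)=f(x,y)-\langle v_x,x\rangle+\langle v_y,y\rangle,\qquad v=(v_x,v_y)\sim N(0,\sigma^2I_d).\tag{2}$$
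An adversary chooses $f$, then $v$ is drawn, and the algorithm must solve the problem for $f_v$. We ask:

> *How many gradient evaluations does a tilted minimax problem require, and when is a reduction to SC-SC solvers the best way to spend them?*

Write $L=\log(1/\epsilon)$, where $\epsilon$ is the distance to the saddle point of $f_v$ relative to the diameter $D$. Our contributions, for compact domains and $\ell$-Lipschitz gradients, are as follows.

**(i) A superlinear rate.** For $\sigma\le\ell D$, Newton steps safeguarded by Catalyst solve every tilted C-C problem with $(2+\eta)L/\log L$ gradient calls, plus a polynomial that does not depend on $\epsilon$ (Theorem 3.1). The dimension, the smoothness and the noise enter only this additive term.

**(ii) A matching lower bound.** For $\sigma\le \ell D/20$, every randomized algorithm needs $(2-o(1))L/\log L$ calls (Theorem 3.2). Thus the optimal error after $T$ calls is $T^{-(1/2+o(1))T}$ as $T\to\infty$.

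**(iii) The cost of small noise.** At polynomially small accuracy, Catalyst without Newton steps is optimal up to logarithms among all randomized algorithms. This holds for C-C problems, and for SC-C problems with small noise, in the worst case over domains of a given Gaussian width (Theorems 4.1 and 4.2).

**Table 1.** Gradient complexity at constant failure probability. The first three rows measure the duality gap, and the last three measure relative distance. The conditions for our bounds are in the theorems.

| Setting | Model | Upper bound | Lower bound |
|---|---|---|---|
| C-C | worst case | $O(\ell D^2/\epsilon)$ [12] | same order [14] |
| SC-C | worst case | $\tilde O(\ell D_{\mathcal Y}/\sqrt{\mu\epsilon})$ [26] | same up to logs [14] |
| Matrix games | Gaussian payoff noise | $\mathrm{poly}\cdot L$ [1] | |
| C-C, $\epsilon\to0$ | tilt | $(2+\eta)L/\log L+\mathrm{poly}$ | $(2-o(1))L/\log L$ |
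| C-C, polynomial $\epsilon$ | tilt | $\tilde O(\ell w/\sigma)$ | $\Omega(\ell w/\sigma)$ |
| SC-C, polynomial $\epsilon$ | tilt | $\tilde O(\ell\sqrt{w/(\mu\sigma)})$ | $\Omega(\ell\sqrt{w/(\mu\sigma)})$ |

### 1.1 Related Work

**Beyond the worst case.** The closest work is that of Anagnostides and Sandholm [1], who prove linear convergence with a polynomial constant for perturbed matrix games. Xiong [25] obtains such a bound for a primal-dual method on random linear programs. Attias et al. [2] treat perturbed variational inequalities without monotonicity, with bounds exponential in the dimension. See also [4] on smoothed complexity in continuous optimization. Qualitative regularity under almost every tilt follows from Mignot's differentiability theorem [11], and is developed for semi-algebraic problems in [7].

**Superlinear convergence.** Rates of the form $(C/T)^{T/2}$ are known for quasi-Newton methods in minimization [9, 18] and for monotone equations [8]. They require strong convexity or strong monotonicity, together with a Lipschitz-type condition on the Jacobian. Semismooth Newton methods [15] use generalized Jacobians and assume semismoothness and nonsingularity at the solution. We assume none of these.

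**Techniques.** The upper bound adapts Dorronsoro's theorem on affine approximation [6] and the stopping-time and John–Nirenberg arguments of quantitative rectifiability [5]. The lower bound in Section 4 uses Gaussian conditioning as in the matrix-vector lower bounds of [3, 22]. It also uses the computation behind the degrees of freedom of the lasso [23].

## 2 A Catalyst Framework for Tilted Problems

Let $\mathcal Z=\mathcal X\times\mathcal Y\subset\mathbb R^d$ and $F=(\nabla_xf,-\nabla_yf)$. We write $\mathcal P$ for the projection onto $\mathcal Z$ and $\mathcal N_{\mathcal Z}$ for its normal cone. The Gaussian width of a set $S$ is $w(S)=\mathbb E\max_{z\in S}\langle Z,z\rangle$ with $Z\sim N(0,I)$. In particular $w(\mathcal Z)\le\sqrt d\,D$.

**Assumption 1.** The sets $\mathcal X,\mathcal Y$ are compact and convex, $\mathcal Z$ has diameter $D>0$, $f$ is convex-concave, and $F$ is $\ell$-Lipschitz on $\mathcal Z$.

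Under this assumption $\mathcal A=F+\mathcal N_{\mathcal Z}$ is maximal monotone. The saddle points of $f_v$ are the solutions of $v\in\mathcal A(z)$. Lemma 2.1 below shows that the solution $z^*$ is almost surely unique.

**Definition 1.** A point $z\in\mathcal Z$ is an *$\epsilon$-solution* if $\|z-z^*\|\le\epsilon D$.

Such a point has duality gap at most $\sqrt2\,\epsilon D\max_{\mathcal Z}\|\nabla f_v\|$. An oracle call at $z\in\mathcal Z$ returns $F(z)-v$, and arithmetic is exact. Our algorithms know the domain and the problem constants, but not $v$. Our lower bounds hold even if $v$ and function values are also supplied. Throughout, $\epsilon\le e^{-3}$.

The framework has three components.

**Catalyst safeguard.** We first need a way to make slow but certain progress. The tool is a quantitative form of Mignot's theorem. It takes the place of the error bound in [26, Lemma 2.1], which requires an SC-SC objective.

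**Lemma 2.1.** *There is a universal constant $C_0\ge1$ with the following property. Let $\mathcal A$ be maximal monotone with domain in a compact convex set $\mathcal Z$. Let $v\sim N(0,\sigma^2I)$, $\delta\in(0,1)$ and $\lambda\ge C_0w(\mathcal Z)/(\sigma\delta)$. With probability at least $1-\delta$, there is $z^*$ with $v\in\mathcal A(z^*)$ and*
$$\|z-z^*\|\le\lambda\|a-v\|\qquad\text{whenever }a\in\mathcal A(z).\tag{3}$$

For a $\tau$-strongly monotone, $\ell'$-Lipschitz problem, EG halves the distance to the solution in $O(\ell'/\tau)$ calls [24]. We use it inside an inexact proximal point step [10, 17, 26].

> **Algorithm 1 (one Catalyst round).** Input: $z=(x,y)\in\mathcal Z$ and $\lambda$.
>
> Set $\tau=1/(4\lambda)$. Starting at $z$, run EG on
> $$\min_{x'\in\mathcal X}\max_{y'\in\mathcal Y}\ f_v(x',y')+\frac\tau2\|x'-x\|^2-\frac\tau2\|y'-y\|^2$$
> for enough steps to divide the distance to its saddle point by 4. Return the last iterate.

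**Proposition 2.1.** *Under Assumption 1 and (3), Algorithm 1 halves the distance to $z^*$ with $O(1+\ell\lambda)$ calls.*

**Normal map.** Following Robinson [16], we remove the constraints by defining, on all of $\mathbb R^d$,
$$H(p)=p-\mathcal Pp+F(\mathcal Pp)/\ell,\qquad R(p)=H(p)-v/\ell .$$
The map $H$ is 2-Lipschitz and does not depend on $v$. One call evaluates $R$. For $z\in\mathcal Z$ put $\pi(z)=z-(F(z)-v)/\ell$, and let $p^*=\pi(z^*)$. Then $\mathcal Pp^*=z^*$ and $R(p^*)=0$.

**Lemma 2.2.** *Under Assumption 1, $\|\pi(z)-p^*\|\le2\|z-z^*\|$ and $\|z-\mathcal P\pi(z)\|\le3\|z-z^*\|$ for all $z\in\mathcal Z$. If (3) also holds and $K=1+2\ell\lambda$, then*
$$\|p-p^*\|\le K\|R(p)\|\quad(p\in\mathbb R^d),\qquad \|z-z^*\|\le K\|z-\mathcal P\pi(z)\|\quad(z\in\mathcal Z).\tag{4}$$

**Newton steps from random points.** Fix an integer $b\ge2$ and let $r_j=Db^{-j}$. The *level-$j$ cubes* are the sets $c+r_j[0,1)^d$ with $c\in r_j\mathbb Z^d$.

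Draw $U_0,U_1,\dots$ independently and uniformly from $[0,1)^d$. Let $U_j^{(i)}$ be $U_j$ with its $i$-th coordinate shifted by $1/2$ modulo 1. The *probes* of a level-$j$ cube are the *main probe* $c+r_jU_j$ and the $d$ points $c+r_jU_j^{(i)}$. Each probe is uniform in the cube.

The method tries to identify the cube containing $p^*$ at each successive level with a single call. It takes its Newton step from a probe, because a Lipschitz map can be nearly affine on most of a cube without being so everywhere on it.

> **Algorithm 2 (Newton–Catalyst).** Input: $\lambda$, $b$, a margin $\zeta\in(0,1]$ and a depth $m$. Set $K=1+2\ell\lambda$.
>
> For $j=0,\dots,m$:
>
> 1. If $j\ge1$, let $q_j$ be the main probe of the level-$j$ cube containing $p_j$, and evaluate $R(q_j)$.
> 2. If $j=0$ or $\|R(q_j)\|>2\sqrt d\,r_j$, perform a *repair*:
>    - Run $\lceil\log_2(4K\sqrt d\,b/\zeta)\rceil$ rounds of Algorithm 1 from $\mathcal Pq_{j-1}$, or from any point of $\mathcal Z$ if $j=0$. Call the result $z$ and set $p_j=\pi(z)$.
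>    - Evaluate $R$ at the probes $q_j,q_j^{(1)},\dots,q_j^{(d)}$ of the level-$j$ cube containing the new $p_j$.
>    - Let $B$ be the matrix with columns $\big(R(q_j^{(i)})-R(q_j)\big)/\langle q_j^{(i)}-q_j,e_i\rangle$.
> 3. Set $p_{j+1}=q_j-B^\dagger R(q_j)$, where $B^\dagger$ is the pseudoinverse.
>
> Output $\mathcal Pq_m$.

## 3 Main Results

### 3.1 Convergence Analysis

**Theorem 3.1.** *Suppose Assumption 1 holds and $\sigma\le\ell D$. Let $\delta\in(0,1/2]$, $\eta\in(0,1)$, $\alpha=\eta/10$ and $\Gamma=d\ell D/(\sigma\delta)$. Run Algorithm 2 with*
$$\lambda=\frac{2C_0\sqrt d\,D}{\sigma\delta},\quad b=\lceil L^{1/2-\alpha}\rceil,\quad \zeta=L^{-\alpha/2},\quad m=\Big\lceil\frac{L+\log(2K\sqrt d)}{\log b}\Big\rceil .$$
*With probability at least $1-\delta$ over $v$ and the probes, it returns an $\epsilon$-solution after at most*
$$(2+\eta)\frac{L}{\log L}+\Gamma^{C_\eta}$$
*oracle calls, where $C_\eta$ depends only on $\eta$.*

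The proof shows that repairs are rare. The averages of $\nabla H$ over the nested cubes around a uniformly random point form a bounded martingale. Such a martingale moves by $\theta$ only about $\theta^{-2}$ times, however many levels there are. The point $p^*$ is far from uniform, so we need this statement with an exponential tail.

To make this precise, fix $\theta>0$ and $p\in\mathbb R^d$. Let $Q_j$ be the level-$j$ cube containing $p$, and let $J_j$ be the average of $\nabla H$ over $Q_j$. Let $a_j$ be the affine map with slope $J_j$ and the same average as $H$ over $Q_j$. Let $u_j$ be a unit vector minimizing $\|J_ju\|$, chosen as a function of $Q_j$. Starting from $t_0=0$, define the *jump levels* $t_1,t_2,\dots$ by
$$t_{i+1}=\min\{j>t_i:\|J_j-J_{t_i}\|_F>\theta\}.$$

**Definition 2.** Level $j$ is *good for $p$* if the following hold, and *bad* otherwise.

- (G1) The distance from $p$ to the boundary of $Q_j$ exceeds $\zeta r_j$.
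- (G2) $\|H-a_j\|\le\theta r_j$ at $p$, at $p+\zeta r_ju_j$, and at the $d+1$ probes of $Q_j$.
- (G3) $j$ is not a jump level.

**Proposition 3.1.** *Let $H$ be any 2-Lipschitz map and let $\theta\le\zeta/32$. Let $p$ be uniform in a level-0 cube and independent of $(U_j)$. Put $M=4d\zeta(m+1)+40d^2/\theta^2$. For every integer $n\ge1$, the probability that at least $3nM$ of the levels $0,\dots,m$ are bad for $p$ is at most $2^{-n}$.*

**Proposition 3.2.** *Suppose Assumption 1 and (3) hold, and set $\theta=\zeta/(16Kdb)$. At the end of iteration $j$ of Algorithm 2, $\|q_j-p^*\|\le2K\sqrt d\,r_j$. If $S$ of the levels $0,\dots,m$ are bad for $p^*$, the algorithm makes at most $2S+1$ repairs.*

**Remark 1.** The analysis uses only that $F$ is monotone and Lipschitz. Theorem 3.1 therefore also holds for monotone variational inequalities.

**Remark 2.** The theorem covers the matrix-game model of [1]. A matrix with independent $N(0,\sigma^2)$ entries and $d$ rows and columns in total has the law of $G'-v_x\mathbf 1^\top+\mathbf 1v_y^\top$. Here $v\sim N(0,\sigma^2I/d)$ and $G'$ is an independent Gaussian matrix. On simplices the last two terms act as a tilt. Conditioning on $G'$ and working in the affine hull of the simplices improves $\mathrm{poly}\cdot L$ to $\mathrm{poly}+(2+\eta)L/\log L$, with Algorithm 2 in place of the methods studied there.

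### 3.2 A Matching Lower Bound

**Theorem 3.2.** *Fix $\ell,D$ and $\sigma\le\ell D/20$. Let $\mathcal X=[-D/2,D/2]$ and $\mathcal Y=\{0\}$. Suppose a randomized algorithm makes at most $T$ calls and returns an $\epsilon$-solution with probability at least $1/2$ for every $\ell$-smooth, $(\ell/3)$-strongly convex $f$. Then $T\ge(2-o(1))L/\log L$ as $\epsilon\to0$.*

This instance embeds in every dimension $d\ge2$. Combining the two theorems gives the exact asymptotic complexity.

**Corollary 3.3.** *Fix $d\ge2$, $\ell$, $D$, $\sigma\le\ell D/20$ and $\delta\in(0,1/2]$. The least number of calls that guarantees an $\epsilon$-solution with probability $1-\delta$, for every problem satisfying Assumption 1, is*
$$(2+o(1))\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\qquad(\epsilon\to0).$$

## 4 Small Noise and Strongly-Convex-Concave Problems

We now let the noise shrink and keep the accuracy polynomial. Consider two classes of problems satisfying Assumption 1, each with its own parameter $k$.

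- **C-C:** $w(\mathcal Z)\le w$. Set $k=\ell w/\sigma$.
- **SC-C:** $f(\cdot,y)$ is $\mu$-strongly convex, $2\mu\le\ell$, $w(\mathcal Y)\le w$ and $\sigma\le\mu w$. Set $k=\ell\sqrt{w/(\mu\sigma)}$.

For the first class we repeat Algorithm 1. For the second we restart a dual Catalyst scheme of the kind introduced in [26]. An *epoch* starts from $c_1=y_0$. For $t=1,\dots,T$, it uses EG to compute $(x_t,y_t)$ within distance $\xi$ of the saddle point of
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f_v(x,y)-\frac\mu2\|y-c_t\|^2,\tag{5}$$
and sets $c_{t+1}=y_t+\frac{t-1}{t+2}(y_t-y_{t-1})$. The next epoch starts from $y_T$. After the last epoch, we solve (5) once more with center $y_T$ and output the result.

**Theorem 4.1.** *With probability at least $1-\delta$, repeating Algorithm 1 finds an $\epsilon$-solution of a problem in the C-C class with $O((1+k/\delta)L)$ calls. With the parameters in Appendix C, the restarted scheme does so for the SC-C class with $O\big(k\delta^{-1/2}\log^2(k/(\delta\epsilon))\big)$ calls.*

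**Theorem 4.2.** *There are universal constants $c,k_0>0$ such that the following holds for either class whenever $k\ge k_0$ and $\epsilon\le k^{-7}$. There is a domain of dimension at most $k$, the product of a ball and a cube, on which every randomized algorithm that returns an $\epsilon$-solution with probability at least $1/2$ for all $f$ in the class needs at least $ck$ calls.*

At $\epsilon=k^{-7}$ the two theorems match up to logarithms. They also show that the additive term in Theorem 3.1 cannot be polylogarithmic in $\Gamma$.

The hard instance is a slightly regularized random linear program. The number of coordinates of its solution that lie strictly inside their bounds reveals the number of rows of its matrix. Yet $ck$ matrix-vector products cannot reliably detect one extra row.

## 5 Conclusion

After a Gaussian tilt, smooth convex-concave problems on compact domains can be solved at the rate $T^{-(1/2+o(1))T}$, and this is optimal. At polynomial accuracy, Catalyst is optimal up to logarithms on the classes of Section 4. We have not determined the best exponent in the additive term of Theorem 3.1, or the complexity between these two regimes. All guarantees concern the tilted problem and exact gradients.

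# Appendix

## A Proofs for Section 2

### Proof of Lemma 2.1

*Proof.* After translating $\mathcal Z$ and rescaling $z$ and $v$, we may assume that $0\in\mathcal Z$ and $\sigma=\lambda=1$. Then $w:=w(\mathcal Z)\le\delta/C_0$, and it suffices to bound the failure probability by a universal multiple of $w$. A segment of length $D$ has Gaussian width $D/\sqrt{2\pi}$, so $D\le\sqrt{2\pi}\,w\le1/4$ when $C_0$ is large.

Let $\gamma$ be the standard Gaussian measure, with density $\varphi$, and let $h(p)=\max_{z\in\mathcal Z}\langle p,z\rangle\ge0$. By Minty's theorem, $N=(I+\mathcal A)^{-1}$ is a map from $\mathbb R^d$ to $\mathcal Z$ satisfying
$$\langle N(p')-N(p),p'-p\rangle\ge\|N(p')-N(p)\|^2.\tag{6}$$
The graph of $\mathcal A$ consists of the pairs $(N(p),\bar N(p))$, where $\bar N=I-N$ is 1-Lipschitz. The map $\bar N$ is onto, by Brouwer's theorem applied to $p\mapsto v+N(p)$.

**1. Reduction to the resolvent.** Define the open set
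$$E=\{p:\|N(p+u)-N(p)\|>\|u\|/2\text{ for some }u\}.$$
If $p\notin E$, then for all $u$,
$$\|N(p+u)-N(p)\|\le\|u\|/2\le\|\bar N(p+u)-\bar N(p)\|.$$
This is (3) at $v=\bar N(p)$. So (3) can fail only for $v\in\bar N(E)$. By the area formula and $|\det\nabla\bar N|\le1$,
$$\gamma(\bar N(E))\le\int_E\varphi(p-N(p))\,dp\le\int_Ee^{h}\,d\gamma\le\gamma(E)+\int (e^h-1)\,d\gamma .$$
Since $h$ is $D$-Lipschitz, Gaussian concentration bounds the last integral by $e^{w+D^2/2}-1=O(w)$. It remains to bound $\gamma(E)$.

**2. A maximal inequality.** Let $g=\operatorname{div}N\ge0$. Gaussian integration by parts gives $\int g\,d\gamma=\mathbb E\langle N(Z),Z\rangle\le w$. Define
$$O_tg(p)=\mathbb E\,g\big(e^{-t}p+\sqrt{1-e^{-2t}}Z\big),\qquad g^*=\sup_{T>0}\frac1T\int_0^TO_tg\,dt.$$
The Hopf–Dunford–Schwartz inequality for the Ornstein–Uhlenbeck semigroup $O_t$ states that $\gamma(g^*>s)\le2\|g\|_{L^1(\gamma)}/s$ [21]. The function $\omega(p)=h(p)+h(-p)$ has mean $2w$. Hence, outside a set of measure $O(w)$,
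$$\omega(p)+2g^*(p)\le\vartheta:=10^{-4}.\tag{7}$$

**3. Points satisfying (7) lie outside $E$.** Fix $u\ne0$ and put $\Delta=N(p+u)-N(p)$. If $\|u\|\ge1/2$, then $\|\Delta\|\le D\le\|u\|/2$.

Otherwise choose $t\in[\|u\|^2,2\|u\|^2]$ with $O_tg(p)\le2g^*(p)$. Then $s=\sqrt{1-e^{-2t}}$ satisfies $\|u\|\le s\le2\|u\|$ and $1-e^{-t}\le s^2$. Let
$$p'=e^{-t}p+sZ,\qquad q=\langle N(p')-N(p),p'-p\rangle\ge0.$$
Note that $|\langle z-z',p\rangle|\le\omega(p)$ for $z,z'\in\mathcal Z$. Integration by parts therefore gives
$$\mathbb Eq\le s^2(\omega(p)+O_tg(p))\le s^2\vartheta.$$
Applying (6) to the pair $(p',p+u)$ and then to $(p',p)$,
$$\langle\Delta,p'-p-u\rangle\le\langle N(p')-N(p),p'-p-u\rangle\le q+s\sqrt q .$$
Thus $s(\langle\Delta,Z\rangle-\|\Delta\|)\le q+s\sqrt q+s^2\vartheta$. Take positive parts and expectations. Since $\mathbb E(Z_1-1)_+\ge1/13$,
$$\|\Delta\|\le13s(2\vartheta+\sqrt\vartheta)\le\|u\|/2.$$
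Hence $\gamma(E)=O(w)$. □

### Proof of Proposition 2.1

*Proof.* Let $\bar z$ solve the subproblem, so that $v+\tau(z-\bar z)\in\mathcal A(\bar z)$. Monotonicity gives $\langle z-\bar z,\bar z-z^*\rangle\ge0$, and so $\|z-\bar z\|\le\|z-z^*\|$. By (3), $\|\bar z-z^*\|\le\frac14\|z-\bar z\|$. The output is within $\frac14\|z-\bar z\|$ of $\bar z$, hence within $\frac12\|z-z^*\|$ of $z^*$. The subproblem has condition number at most $1+4\ell\lambda$, which gives the cost. □

### Proof of Lemma 2.2

*Proof.* The first two bounds hold because $\pi$ is 2-Lipschitz and $\mathcal P\pi(z^*)=z^*$.

Since $v+\ell R(p)\in\mathcal A(\mathcal Pp)$, inequality (3) gives $\|\mathcal Pp-z^*\|\le\ell\lambda\|R(p)\|$. The first part of (4) now follows from
$$p-p^*=R(p)+(\mathcal Pp-z^*)-(F(\mathcal Pp)-F(z^*))/\ell.$$
For the second part, put $z^+=\mathcal P\pi(z)$. Then $R(\pi(z))=z-z^++(F(z^+)-F(z))/\ell$ has norm at most $2\|z-z^+\|$. So $\|z^+-z^*\|\le2\ell\lambda\|z-z^+\|$, and the triangle inequality finishes the proof. □

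## B Proofs for Section 3

We first prove a form of Dorronsoro's inequality whose constant does not depend on the dimension. Here $J_i$ is viewed as a function of $p$, constant on level-$i$ cubes. Matrices and tensors inside $L^2$ norms carry the Frobenius norm.

**Lemma B.1.** *For every level-$j$ cube $Q$,*
$$\|H-a_j\|_{L^2(Q)}\le\frac1\pi\sum_{i\ge j}r_i\|J_{i+1}-J_i\|_{L^2(Q)} .$$

*Proof.* The map $g=H-a_j$ has mean zero on $Q$. Solve $-\Delta\psi=g$ componentwise, with Neumann boundary conditions, by expanding in the cosine basis of $Q$. The expansion gives
$$\int_Q\langle\nabla g,\nabla\psi\rangle=\|g\|_{L^2(Q)}^2,\qquad \|\nabla^2\psi\|_{L^2(Q)}=\|g\|_{L^2(Q)}.$$
By martingale convergence, $\nabla g=\sum_{i\ge j}(J_{i+1}-J_i)$ in $L^2(Q)$. The $i$-th term has mean zero on each level-$i$ cube. When pairing it with $\nabla\psi$, we may therefore subtract the mean of $\nabla\psi$ on each such cube. The Poincaré constant of a cube of side $r_i$ is $r_i/\pi$, so
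$$\|g\|_{L^2(Q)}^2\le\sum_{i\ge j}\|J_{i+1}-J_i\|_{L^2(Q)}\,\frac{r_i}{\pi}\,\|\nabla^2\psi\|_{L^2(Q)} .$$
Dividing by $\|g\|_{L^2(Q)}$ proves the claim. □

### Proof of Proposition 3.1

*Proof.* Let $\mathcal F_j$ be generated by $Q_j$ and $U_0,\dots,U_{j-1}$, and write $\mathbb E_j$ for the conditional expectation. Given $\mathcal F_j$, the point $p$ and each level-$j$ probe are uniform in $Q_j$. The sequence $(J_j)$ is a martingale with $\|J_j\|_F^2\le4d$.

**1. Affine approximation.** Put $\beta_j^2=r_j^{-2}\,\mathbb E_j\|H(p)-a_j(p)\|^2$. Lemma B.1 and Cauchy–Schwarz, with $\sum_{i\ge j}b^{j-i}\le2$, give
$$\beta_j^2\le\frac2{\pi^2}\sum_{i\ge j}b^{j-i}\,\mathbb E_j\|J_{i+1}-J_i\|_F^2 .$$
Martingale increments are orthogonal, so for every $k$,
$$\mathbb E_k\sum_{j\ge k}\beta_j^2\le\frac4{\pi^2}\cdot4d\le2d.\tag{8}$$

**2. Jumps.** The successive jump levels that are at least $k$ are stopping times, and $J$ moves by more than $\theta$ between consecutive ones. By optional stopping and orthogonality, their expected number given $\mathcal F_k$ is at most $1+4d/\theta^2$.

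**3. An adapted count.** Let $s=\lceil\log_2(8\sqrt d/\theta)\rceil$, so that $1\le s\le d/\theta^2$. For $0\le j\le m$, set $X_j=1$ if level $j$ is bad for *some* point of $Q_{j+s}$. Set $X_j=0$ otherwise, and for all other $j$. Then $X_j$ is $\mathcal F_{j+s}$-measurable, and $\sum_jX_j$ is at least the number of bad levels for $p$.

The cube $Q_{j+s}$ has diameter at most $\theta r_j/8$, and $H-a_j$ is 4-Lipschitz. Thus $X_j=1$ implies one of the following:

- $p$ is within $2\zeta r_j$ of the boundary of $Q_j$;
- one of the $d+3$ points in (G2) lies in $Q_j$ and has $\|H-a_j\|>\theta r_j/2$;
- $j$ is a jump level.

Given $\mathcal F_j$, the first event has probability at most $4d\zeta$. Since $u_j$ is $\mathcal F_j$-measurable, each point in (G2) has conditional density at most $r_j^{-d}$. By Markov's inequality, the second event has conditional probability at most $4(d+3)\beta_j^2/\theta^2$.

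Now $Y_i=X_{i-s}$ is adapted. By (8) and Step 2, for every $k\ge0$,
$$\mathbb E_k\sum_{i>k}Y_i\le s+4d\zeta(m+1)+\frac{8d(d+3)}{\theta^2}+1+\frac{4d}{\theta^2}\le M.\tag{9}$$

**4. Exponential tail.** Inequality (9) also holds at stopping times. Apply it at time 0 and whenever the partial sum of the $Y_i$ first reaches a multiple of $\lceil2M\rceil$. Each time, the next multiple is reached with conditional probability at most $1/2$. Since $\lceil2M\rceil\le3M$, the claim follows. □

### Proof of Proposition 3.2

*Proof.* We prove the distance bound by induction. If level $j$ has no repair, it follows from the test in line 2 and (4). A repair starts within $2K\sqrt d\,b\,r_j$ of $z^*$. By Proposition 2.1 and Lemma 2.2, it ends with
$$\|p_j-p^*\|\le\zeta r_j.\tag{10}$$
Then $\|q_j-p^*\|\le(\sqrt d+\zeta)r_j\le2K\sqrt d\,r_j$.

Next suppose that level $s$ has a repair and that levels $s,\dots,t$ are all good for $p^*$. We claim that levels $s+1,\dots,t$ have no repair. Below, $Q_j,J_j,u_j$ refer to $p^*$.

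By (10) and (G1), $p_s\in Q_s$, so $B$ is computed from the probes of $Q_s$. By (G2), each column of $B-J_s$ has norm at most $4\theta$. By (G3), $\|J_j-J_s\|\le2\theta$ for $s\le j\le t$. Therefore
$$\|B-J_s\|\le4\sqrt d\,\theta,\qquad\|B-J_j\|\le6\sqrt d\,\theta.\tag{11}$$
Apply (4) at $p^*+\zeta r_su_s$ and use (G2). This gives $\zeta r_s\le K(\zeta r_s\|J_su_s\|+2\theta r_s)$. The smallest singular value of $B$ is thus at least
$$\frac1K-\frac{2\theta}\zeta-4\sqrt d\,\theta\ge\frac1{2K}.$$

Suppose that $s\le j<t$, that $B$ is unchanged, and that $q_j$ is the main probe of $Q_j$. Since $R(q_j)=H(q_j)-H(p^*)$, (G2) and (11) give
$$\|R(q_j)-B(q_j-p^*)\|\le2\theta r_j+6d\theta r_j\le8d\theta r_j .$$
Hence $\|p_{j+1}-p^*\|\le16Kd\theta r_j=\zeta r_{j+1}$. By (G1), $p_{j+1}\in Q_{j+1}$, so $q_{j+1}$ is the main probe of $Q_{j+1}$. Consequently
$$\|R(q_{j+1})\|\le2\|q_{j+1}-p^*\|\le2\sqrt d\,r_{j+1},$$
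and no repair occurs. The claim follows by induction.

Thus, for any two consecutive repairs $s<t$, the interval $[s,t]$ contains a bad level. Each level lies in at most two such intervals, so there are at most $2S+1$ repairs. □

### Proof of Theorem 3.1

*Proof.* By Lemma 2.1, (3) holds with probability at least $1-\delta/2$. On this event Proposition 3.2 gives
$$\|\mathcal Pq_m-z^*\|\le2K\sqrt d\,r_m\le\epsilon D.$$

To count repairs, we transfer Proposition 3.1 to $p^*$, which is independent of $(U_j)$. Recall that $H(p^*)=v/\ell$ and that $H$ is 2-Lipschitz. For every Borel set $E$,
$$\mathbb P(p^*\in E)\le\mathbb P(v/\ell\in H(E))\le\Big(\frac{2\ell}{\sqrt{2\pi}\sigma}\Big)^d\mathrm{vol}(E)\le\Big(\frac\ell\sigma\Big)^d\mathrm{vol}(E).\tag{12}$$

Fix $z_0\in\mathcal Z$. With probability at least $1-\delta/4$, we have $\|v\|\le2\sigma\sqrt{d/\delta}$. In that case $p^*$ lies within $4D\sqrt{d/\delta}$ of the deterministic point $z_0-F(z_0)/\ell$. This ball meets at most $(10\sqrt{d/\delta})^d$ level-0 cubes, each of volume $D^d$. By (12) and Proposition 3.1, the number $S$ of bad levels satisfies
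$$\mathbb P(S\ge3nM)\le\delta/4+(10\Gamma)^d2^{-n}.$$
The right side is at most $\delta/2$ for $n=\lceil d\log_2(10\Gamma)+\log_2(4/\delta)\rceil$.

It remains to add up the calls. Below, $C$ denotes universal constants; note that $\Gamma\ge2$ and $K=O(\Gamma)$. Line 1 uses
$$m\le\frac{L}{(1/2-\alpha)\log L}+O(\log\Gamma)\le\Big(2+\frac\eta2\Big)\frac L{\log L}+O(\log\Gamma)$$
calls. Since $b^2/\zeta^2\le4L^{1-\alpha}$, we have $nM\le\Gamma^CL^{1-\alpha/2}$. One repair costs $O(d+K\log(Kdb/\zeta))\le\Gamma^C\log L$ calls.

All calls beyond the leading term therefore total at most $\Gamma^CL^{1-\alpha/2}\log L$. This is at most $\frac\eta2L/\log L$ when $L$ exceeds a power of $\Gamma$ depending only on $\eta$. For smaller $L$ it is at most $\Gamma^{C_\eta}$. □

### Proof of Theorem 3.2

*Proof.* Rescale so that $\sigma=1$ and $\ell=2$. Then $D\ge10$. We construct a random $f$, independent of $v$, through the inverse of its derivative.

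**1. Construction.** For a large integer $m$, set $\alpha=1/(40\sqrt m)$ and $b=4\lceil\sqrt m\log m\rceil$. Let $\psi$ be the piecewise linear function on $[0,1]$ through $(0,0)$, $(\frac14,\frac14)$, $(\frac34,-\frac14)$ and $(1,0)$. It has slopes $\pm1$ and integral zero.

The level-$j$ intervals are $I=[t,t+b^{-j})$ with $t\in b^{-j}\mathbb Z$. Give each one an independent label $\xi_I$, uniform on $[-1,1]$. Start with $S_0(a)=a$. Given $S_j$, which is affine on level-$j$ intervals, call $I$ *active* if the slope of $S_j$ on $I$ lies in $[\frac34,\frac54]$. Define
$$S_{j+1}(a)=S_j(a)+\alpha\,\xi_I\,b^{-j}\psi(b^j(a-t))$$
on active intervals, and $S_{j+1}=S_j$ elsewhere.

The function $S=S_m$ is continuous, fixes the integers, and has slopes in $[\frac12,\frac32]$. Hence $f(x)=\int_0^xS^{-1}$ is 2-smooth and $\frac23$-strongly convex. Write $v$ for the scalar tilt on $x$. When $|v|\le4$, the solution is $x^*=S(v)$.

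**2. What a query reveals.** Let $I_j$ be the level-$j$ interval containing $v$, and put $\xi_j=\xi_{I_j}$ and $E_j=S(I_j)$. Condition on $v$, on the algorithm's random seed, and on all labels except $\xi_0,\dots,\xi_{m-1}$.

The interval $E_j=S_j(I_j)$ is determined by $\xi_0,\dots,\xi_{j-1}$. So is the oracle's answer at any $x\notin E_j$. Indeed, with $a=S^{-1}(x)$ we have $f'(x)=a$ and $f(x)=xa-\int_0^aS$. Every term of $S$ affected by $\xi_j,\xi_{j+1},\dots$ is supported in $I_j$ and has integral zero.

Count the output as a final query. It follows that the first query landing in $E_j$, if there is one, is determined by $\xi_0,\dots,\xi_{j-1}$. Call level $j<m$ *free* if $I_j$ is active and this query also lies in $E_{j+1}$.

**3. Few levels are free.** Let $t_j\in\{0,\frac1b,\dots,\frac{b-1}b\}$ be the relative position of the left endpoint of $I_{j+1}$ in $I_j$. If $I_j$ is active, the left endpoint of $E_{j+1}$ equals $\alpha b^{-j}\psi(t_j)\xi_j$ plus a quantity determined by the earlier labels. The length of $E_{j+1}$ is at most $2b^{-j-1}$. So level $j$ is free with conditional probability at most $1/(\alpha b|\psi(t_j)|)$.

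The fractional part of $b^jv$ has density at most 2, so each value of $t_j$ has probability at most $2/b$. With $\rho=(\alpha b)^{-1/2}$, this gives $\mathbb P(|\psi(t_j)|<\rho)\le8\rho+6/b$. Each level is therefore free with probability at most $9\rho+6/b=o(1)$. By Markov's inequality, at most $o(m)$ levels are free with probability at least $0.99$.

**4. Conclusion.** Given $v$, the slopes of $S_j$ on $I_j$ form a martingale with increments at most $\alpha$. By the maximal inequality, all of $I_0,\dots,I_{m-1}$ are active with probability at least $1-16m\alpha^2=0.99$.

With probability at least $0.95$, we have $|v|\le4$ and $v$ is farther than $b^{-m}/100$ from the ends of $I_m$. If $\epsilon D\le b^{-m}/200$, every $\epsilon$-solution then lies in $E_m$.

With positive probability, all these events occur and the algorithm succeeds. Then every $E_j$ is hit, and each level that is not free forces a new query. Thus $T\ge m-o(m)$. Take the largest $m$ with $b^m\le1/(200\epsilon D)$. Since $\log b=(\frac12+o(1))\log m$, this gives $m=(2-o(1))L/\log L$. □

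## C Proofs for Section 4

### Proof of Theorem 4.1

*Proof.* **C-C setting.** Apply Lemma 2.1 and Proposition 2.1 with $\lambda=C_0w/(\sigma\delta)$.

**SC-C setting.** Use the same $\lambda$, which now satisfies $\mu\lambda\ge1$, and let $\kappa=\ell/\mu$. Define $h(y)=-\min_{x\in\mathcal X}f_v(x,y)$ on $\mathcal Y$, and $h=+\infty$ elsewhere. Condition on $v_x$ and apply Lemma 2.1 to the subdifferential of $h+\langle v_y,\cdot\rangle$, which does not depend on $v_y$. With probability at least $1-\delta$,
$$\|u-y^*\|\le\lambda\|g\|\qquad\text{for all }g\in\partial h(u).$$

Let $h_\nu(y)=\min_u\{h(u)+\frac\nu2\|u-y\|^2\}$. For $\nu=1/\lambda$, the minimizer $u$ satisfies $\|u-y^*\|\le\|y-u\|$. Therefore
$$h_\mu(y)\ge h_{1/\lambda}(y)\ge h(y^*)+\frac{\|y-y^*\|^2}{8\lambda}.\tag{13}$$

The function $h_\mu$ is convex and $\mu$-smooth. The dual solution of (5) is $c_t-\nabla h_\mu(c_t)/\mu$. An epoch is thus the accelerated gradient method on $h_\mu$, with gradient errors of norm at most $\mu\xi$. For this method, [19, Proposition 2] states that
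$$h_\mu(y_T)-h(y^*)\le\frac{2\mu}{(T+1)^2}\big(\|y_0-y^*\|+T(T+1)\xi\big)^2 .$$
With $T=\lceil8\sqrt{\mu\lambda}\rceil$, (13) yields $\|y_T-y^*\|\le\frac12\|y_0-y^*\|+T^2\xi$.

Run $\lceil\log_2(4\kappa/\epsilon)\rceil$ epochs with $\xi=\epsilon D/(10\kappa T^2)$. The exact final proximal step does not increase the distance to $y^*$, and the primal best response is $\kappa$-Lipschitz. The output error is therefore at most
$$2\kappa\Big(\frac{\epsilon D}{4\kappa}+2T^2\xi\Big)+\xi\le\epsilon D.$$
Each subproblem costs $O(\kappa\log(D/\xi))$ calls, and $\kappa T=O(k/\sqrt\delta)$. This gives the stated total. □

### Proof of Theorem 4.2

*Proof.* Let $m$ be large, $n=200m$ and $\mu_0=1/(10n)$. For $M\in\{m,m+1\}$, define *problem $M$* by
$$f(x,y)=\frac{\mu_0}2\|x\|^2+\langle x,Ay\rangle,\qquad\mathcal X=\{x\in\mathbb R^M:\|x\|\le8\sqrt n\},\qquad\mathcal Y=[-1,1]^n.$$
Here $A=G/\sqrt n$, the matrix $G$ is standard Gaussian, and $\sigma=1$. The domain has diameter at most $17\sqrt n$ and Gaussian width at most $1.4n$. With probability $1-o(1)$,
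$$\|A\|\le\tfrac32,\qquad\|A^\top x\|_1\ge\tfrac12\sqrt n\,\|x\|\ \text{ for all }x,\qquad\|v_y\|_1\le n.\tag{14}$$
The first and last bounds are standard. For the middle one, symmetrization and contraction [13] give
$$\mathbb E\sup_{\|x\|=1}\big(n\sqrt{2/\pi}-\|G^\top x\|_1\big)\le2\sqrt{nM}\le0.15n,$$
and the supremum is a $\sqrt n$-Lipschitz function of $G$. Under (14) we may take $\ell=2$.

We show that reaching distance $n^{-5}$ in problem $m$ with probability $1/2-o(1)$ requires $\Omega(m)$ calls. We then rescale.

**1. The solution reveals $M$.** A coordinate with $|y_i^*|<1$ satisfies $(A^\top x^*+v_y)_i=0$. Almost surely, no $M+1$ of these equations have a common solution. So in problem $m$, at most $m$ coordinates of $y^*$ lie in $(-1,1)$.

We claim that in problem $M=m+1$, with probability at least $0.94-o(1)$,
$$m+1\text{ coordinates satisfy }|y_i^*|\le1-n^{-2}.\tag{15}$$
Fix $(A,v_y)$ in general position and satisfying (14). Let
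$$x(u)=\arg\min_{x\in\mathbb R^M}\Big\{\frac{\mu_0}2\|x\|^2-\langle u,x\rangle+\|A^\top x+v_y\|_1\Big\}.$$
Comparison with $x=0$ shows that $\|x(u)\|\le8\sqrt n$ whenever $\|u\|\le\sqrt n/4$. Hence $x^*=x(v_x)$ if $\|v_x\|\le\sqrt n/4$, an event of probability $1-e^{-\Omega(n)}$. Since $x(\cdot)$ is $1/\mu_0$-Lipschitz, for all $u$,
$$\|x(u)\|\le8\sqrt n+(\|u\|-\sqrt n/4)_+/\mu_0 .$$

Partition $\mathbb R^M$ into cells according to the sign vector $s\in\{-1,0,1\}^n$ of $A^\top x(u)+v_y$, and let $I$ be the zero set of $s$. On a cell, $x(u)$ is the projection of $(u-As)/\mu_0$ onto a fixed affine space of dimension $M-|I|$. Thus $\operatorname{div}x=(M-|I|)/\mu_0$ almost everywhere. Gaussian integration by parts gives
$$\mathbb P(|I|<M)\le\mathbb E(M-|I|)=\mu_0\,\mathbb E\langle v_x,x(v_x)\rangle\le8\mu_0\sqrt{nM}+o(1)\le0.06+o(1).$$

On a cell with $|I|=M$, the map $x(\cdot)$ has a constant value $x_s$. The cell is the parallelepiped
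$$\{\mu_0x_s+As+A_It:\ t\in[-1,1]^I\},$$
and $y_I^*=t$ whenever $\|v_x\|\le\sqrt n/4$.

Consider the part of this cell where $\|v_x\|\le\sqrt n/4$ and $t_i>1-n^{-2}$. Decreasing $t_i$ by $jn^{-2}$, for $j=0,\dots,\lfloor n^{3/2}\rfloor$, gives disjoint translates inside the cell. Each translation moves $v_x$ by at most $\frac32n^{-1/2}$, so it lowers the Gaussian density by a factor of at most $e$. This part therefore carries at most a fraction $en^{-3/2}$ of the cell's probability. Summing over the $2M$ faces and over all cells gives $O(n^{-1/2})$. This proves (15).

**2. Few products do not reveal $M$.** Let $W=[G,v_x]$, a standard Gaussian $M\times(n+1)$ matrix. Give the algorithm $v_y$ and $v_x=We_{n+1}$. Each oracle call is determined by one product with $W$ and one with $W^\top$. Append a call at the output $\hat z=(\hat x,\hat y)\in\mathcal Z$, and suppose that at most $m/100$ products are used in total.

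We expose $W$ gradually. At each stage we have orthonormal vectors $u_1,\dots,u_r\in\mathbb R^M$ with span $U$, the vectors $g_i=W^\top u_i$, and a subspace $V\subset\mathbb R^{n+1}$. Write $\Pi$ for orthogonal projections. Conditionally on the history,
$$W=\sum_{i\le r}u_ig_i^\top+\Pi_{U^\perp}\tilde W\,\Pi_{V^\perp},\tag{16}$$
where $\tilde W$ is a fresh standard Gaussian matrix. By rotation invariance, the following two moves preserve (16).

- *Left move.* Choose a unit vector $u_{r+1}\perp U$ and reveal $g_{r+1}\sim N(0,\Pi_{V^\perp})$.
- *Right move.* Choose a unit vector $s\perp V$ and reveal $\Pi_{U^\perp}Ws=\chi u_{r+1}$. Here $\chi^2\sim\chi^2_{M-r}$, and $u_{r+1}$ is an independent uniform unit vector in $U^\perp$. Add $s$ to $V$ and reveal $g_{r+1}=\chi s+N(0,\Pi_{V^\perp})$.

At most one move puts a requested vector in $U$ or $V$. The product is then computed from the sum in (16). Let $\mathbb P$ be the law, in problem $m$, of the record consisting of $v_y$, the random seed and the pairs $(u_i,g_i)$.

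Define a second law $\mathbb P'$ on the same records. Draw problem $m+1$, with matrix $W'$, and perform the moves on $W'$, using its own vectors $u_i'\in\mathbb R^{m+1}$. A left move takes any new orthonormal $u_i'$, and a right move uses the requested $s$. Record the resulting $g_i$. Record $u_i\in\mathbb R^m$ as before: it is determined by the request in a left move, and drawn uniformly from the unit sphere of $U^\perp$ in a right move. Answer the algorithm from the record.

The conditional laws under $\mathbb P$ and $\mathbb P'$ differ only in that $\chi^2_{m-r}$ is replaced by $\chi^2_{m-r+1}$. The relative entropy of the first with respect to the second is a Taylor remainder of the log-gamma function, with step $1/2$ at $a=(m-r)/2$. The second derivative of that function is at most $1/(a-1)$ on $[a,\infty)$. So the relative entropy is at most $1/(8(a-1))\le1/(2m)$. The chain rule and Pinsker's inequality give
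$$\mathrm{TV}(\mathbb P,\mathbb P')\le\sqrt{\frac12\cdot\frac m{100}\cdot\frac1{2m}}=0.05.\tag{17}$$

**3. Contradiction.** Let $\mathcal S$ be the event that $\|\hat z-\mathcal P\pi(\hat z)\|\le3n^{-5}$ and at most $m$ coordinates satisfy $|\hat y_i|<1-n^{-5}$. It is determined by the record. If the algorithm reaches distance $n^{-5}$ with probability $1/2-o(1)$, then Lemma 2.2 and Step 1 give $\mathbb P(\mathcal S)\ge1/2-o(1)$.

Under $\mathbb P'$, let $\iota$ be the isometry $u_i\mapsto u_i'$ and put $\hat z'=(\iota\hat x,\hat y)$. By (16), the tilted gradient of problem $m+1$ at $\hat z'$ is the recorded tilted gradient at $\hat z$, with $\iota$ applied to its primal part. Projection onto the ball commutes with $\iota$. Thus the residual in the definition of $\mathcal S$ equals the true residual of $\hat z'$ in problem $m+1$.

By Lemma 2.1, (3) holds for that problem with $\lambda=n^2$, with probability $1-o(1)$. Together with (14), $\mathcal S$ and (4), this puts $\hat z'$ within $15n^{-3}$ of the solution. If (15) also holds, then $m+1$ coordinates satisfy $|\hat y_i|<1-n^{-5}$, which is incompatible with $\mathcal S$. Hence $\mathbb P'(\mathcal S)\le0.06+o(1)$, contradicting (17). So $\Omega(m)$ calls are necessary.

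**4. Scaling.** Let $n$ be the largest multiple of 200 not exceeding $k/10$. From problem $m$, form $\tilde f(x,y)=\sigma s_y\,f(x/s_x,y/s_y)$ on $s_x\mathcal X\times s_y\mathcal Y$. The scaled tilts have standard deviation $\sigma$ in $y$ and $\sigma s_y/s_x$ in $x$. The smoothness bounds below hold when $\|A\|\le3/2$, which has probability $1-o(1)$.

*C-C setting.* Take $s_x=s_y=2\sigma/\ell$. Then $\tilde f$ is $\ell$-smooth, and the domain has width at most $2.8n\sigma/\ell\le w$.

*SC-C setting.* Take $s_y=w/n$ and $s_x=n^{-1}\sqrt{\sigma w/(10\mu)}$. The dual width is at most $w$, the strong convexity modulus is $\mu$, and the smoothness is at most $\mu+\frac32\sqrt{10}\,n\ell/k\le\ell$. Moreover,
$$1\le s_y/s_x=\sqrt{10\mu w/\sigma}\le2k.$$
The primal tilt can therefore be split into an $N(0,\sigma^2I)$ vector and an independent Gaussian remainder, which we include in $\tilde f$. Given the sum, the split can be sampled without knowledge of $A$, so it reveals nothing further.

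In both settings, an $\epsilon$-solution with $\epsilon\le k^{-7}$ has error at most $k^{-7}\cdot17\sqrt n\cdot2k\le n^{-5}$ in the original coordinates. An algorithm that succeeds with probability $1/2$ on the class thus reaches distance $n^{-5}$ in problem $m$ with probability $1/2-o(1)$. It needs $\Omega(m)=\Omega(k)$ calls. □
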